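# Private Linear Programming in Which Every Subsystem Pays for Its Own Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private solver for linear programs in $d$ variables must violate $\Omega(d)$ constraints in the worst case. Known guarantees bound only the total loss, so they allow all of it to fall on the constraints of a single variable. We show that the loss can be localized.

For an LP with margin $\rho$, our $(\epsilon,\delta)$-private algorithm outputs one point that violates at most $\tilde O(r^{3/2}\sqrt{\log(1/\rho)}/\epsilon)$ constraints of each subsystem of rank $r$, with only polylogarithmic dependence on $d$. It runs in polynomial time for any given list of subspaces, however they overlap. It covers all subsystems of rank at most $R$ at an extra factor $n^{O(R)}$ in time. Zero-margin LPs are handled exactly at an additional loss of $\tilde O(r^2/\epsilon)$, with $\rho$ replaced by the smallest nonzero slack of a feasible point. Up to logarithmic factors, the best known polynomial-time bounds on the total loss are the case $r=d$. For disjoint groups of constraints, we also give an inefficient algorithm with the optimal, linear dependence on $r$.

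## 1 Introduction

Consider a linear program in which each constraint is the data of one individual. Differential privacy forces a solver to violate some constraints, and a line of work has studied how many. Kaplan, Mansour, Moran, Stemmer and Tur [KMM+25] gave the first efficient solver for general LPs that violates only polynomially many in the dimension $d$. Ene, Nguyen, Nguyen and Vladu reduced the number to $\tilde O(d^4/\epsilon)$ [ENNV25] and then to $\tilde O(d^2/\epsilon)$ [ENNV26b]. With margin $\rho$, the best known bound is $\tilde O(d^{3/2}\sqrt{\log(1/\rho)}/\epsilon)$ [ENNV26b, CZ26]. A loss of $\Omega(d/\epsilon)$ is unavoidable [KMM+25, CZ26].

Even an optimal bound on the total would say little about many large LPs. Such programs often consist of small parts, such as regions or time periods, tied together by shared variables and coupling constraints. A part with ten variables and a thousand contributors can be lost entirely if $d$ is a million.

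This happens even with the exponential mechanism. Take the public constraints $0\le x_j\le x_1\le1$ for $j\ge2$, and let $m$ individuals hold the constraint $x_1\le1/4$. Only a $4^{-d}$ fraction of the volume satisfies it. The exponential mechanism therefore typically violates all $m$ copies unless $m=\Omega(d/\epsilon)$, although they form a one-dimensional problem.

We ask whether a single private solution can serve every part about as well as if that part had been solved alone. We show that it can.

### 1.1 Our contribution

We write an LP as $Ax\ge b$, $x\in K$. Here $A$ has at most $n$ private rows $a_i$ of unit length, and $K$ is a public polytope in the unit ball.

The LP has *gap* $\rho$ if, for some $x^*\in K$, every slack $\langle a_i,x^*\rangle-b_i$ is either zero or at least $\rho$. It has *margin* $\rho$ if every slack at some $x^*\in K$ is at least $\rho$. For a subspace $W$, define
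$$\mathrm{viol}(x,W)=|\{i: a_i\in W,\ \langle a_i,x\rangle<b_i\}|.$$
For a coordinate subspace, this counts the violated constraints that use only the corresponding variables.

**Theorem 1.1.** *Let $\epsilon,\delta,\beta,\rho\in(0,1/3]$. Let $\mathcal L$ be a public list of subspaces of $\mathbb R^d$, and let $R\ge0$ be an integer. There is an $(\epsilon,\delta)$-differentially private algorithm with the following guarantee. If the LP has gap $\rho$, then with probability at least $1-\beta$ it outputs $x\in K$ such that*
$$\mathrm{viol}(x,W)\le\tilde O\left(\frac{r^{3/2}\sqrt{\log(1/\rho)}+r^2}{\epsilon}\right),\qquad r=\dim W,$$
*simultaneously for every $W$ that belongs to $\mathcal L$ or has dimension at most $R$. If the LP has margin $\rho$, the term $r^2$ is absent. The running time is $n^{O(R)}$ times a polynomial in the input size and $\log\frac1{\rho\beta\delta}$.*

Here $\tilde O$ hides a polynomial in $\log\frac{nd(|\mathcal L|+1)\log(1/\rho)}{\beta\delta}$. The bound does not depend on how many of the subspaces contain a given constraint. With $R=d$ it covers every subspace, and we know of no earlier result of this kind at any running time.

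**Corollary 1.2.** *Consider a feasible LP $Ax\le b$, $x\ge0$ with integer entries of absolute value at most $U$. Suppose all subdeterminants of $A$ have absolute value at most $\Delta$, where $U$ and $\Delta$ are public. Then Theorem 1.1 applies with $\log(1/\rho)=O(\log(2d\Delta U))$.*

For totally unimodular matrices, a subsystem of rank $r$ thus loses $\tilde O((r^2+r^{3/2}\sqrt{\log U})/\epsilon)$ constraints. For arbitrary integer matrices, $\Delta\le(dU)^d$, and the loss is $\tilde O(r^{3/2}\sqrt{d\log 2U}/\epsilon)$.

Putting $\mathbb R^d$ on the list recovers the total bounds quoted above from [ENNV26b, CZ26], up to logarithmic factors. The total improves for structured LPs. If the rows lie in $O(d)$ listed subspaces of polylogarithmic dimension and $1/\rho$ is polynomial, it is $\tilde O(d/\epsilon)$.

The lower bound of [KMM+25, CZ26], applied to an LP that uses only $r$ variables, shows that the dependence on $r$ must be at least linear. Our second result attains this for disjoint groups.

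**Theorem 1.3.** *Suppose each constraint carries one label $j\in[g]$, and the rows with label $j$ lie in a public subspace $W_j$ of dimension $r_j$. There is an $\epsilon$-differentially private algorithm that, on LPs with margin $\rho$ and with probability at least $1-\beta$, violates at most*
$$O\left(\frac{r_j\log(1/\rho)+\log(g/\beta)}{\epsilon}\right)$$
*constraints with label $j$, simultaneously for all $j$.*

The algorithm of Theorem 1.3 is not efficient. We do not obtain a linear dependence on $r$ in polynomial time, nor a polynomial-time algorithm that covers subspaces of all dimensions at once.

### 1.2 Our techniques

The algorithm is a cutting plane method with public iterates. When many constraints in a subspace $W$ are violated, they jointly release one private cut inside $W$. The difficulty is to limit the number of cuts in which any one constraint takes part. In the example above, the center of gravity is within $O(1/d)$ of the facet $x_1=1$. A central cut in the direction of $x_1$ then makes almost no progress in that variable.

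We sort the constraints into levels. A constraint moves up a level after taking part in about $r\log(1/\rho)$ cuts from subspaces of dimension at most $r$. Each level has its own cuts and its own inscribed ellipsoid. The ellipsoids share a center, and we maximize the sum of their log-volumes, with weight $2^m$ on level $m$.

Two inequalities then bound each other. A volume argument bounds the weighted number of cuts by the weighted dimension of the levels. Conversely, a level gains dimension only when many constraints enter it, which requires many cuts on the level below. Together these show that only logarithmically many levels are ever reached.

For privacy, a constraint pays only for the tests that involve it and succeed. Each cut is a single Gaussian sample whose mean and covariance come from stable weights on the violated rows.

### 1.3 Related work

**Private linear programming.** The study of private LPs began with [HRRU14]. In addition to the papers above, [ENNV26a] treats packing and covering LPs. The guarantees in these works concern the total number of violated constraints. For disjoint groups, one could instead sanitize each group with the relative-error mechanism of [GGK+25]. That approach takes time exponential in the rank, and its privacy cost grows with the overlap between groups. We detect tight rows by their shrinking norms, as in [DVZ20, ENNV26b], and release them with the private span algorithm of [KMM+25].

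**Cutting planes.** Inscribed ellipsoids were introduced as a cutting plane method in [TKE88]. Lemma 3.4 adapts the argument behind their volume inequality; see also [Kha90]. Doubling the weight of repeatedly violated constraints is an idea of Clarkson [Cla95]. Without privacy, [DJL+22] minimize a sum of low-dimensional convex functions with a total number of oracle calls nearly linear in the sum of the dimensions. Privacy requires a bound for each participant.

**Privacy tools.** Charging individuals only for successful tests comes from [KMS21, CL23]. Our cut mechanism uses a regularized form of Lewis weights [CP15], related to Forster's transform [For02], and data-dependent Gaussian noise as in [BHS23, KDH23]. Theorem 1.3 adapts the proof of the sparse vector technique [DR14].

## 2 Preliminaries

**Notation.** For $\Sigma\succ0$, let $\|h\|_\Sigma=\sqrt{h^\top\Sigma h}$. Logarithms are natural unless indicated. An event of probability $p$ has *odds* $p/(1-p)$. Subspaces are represented by their reduced echelon bases. As in [KMM+25], we allow exact real arithmetic and continuous noise. The polytope $K$, the list $\mathcal L$, and the constraints before normalization are rational.

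**Differential privacy.** Two LPs are neighbors if one is obtained from the other by inserting a constraint. The upper bound $n$ is public. Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$. An algorithm is $(\epsilon,\delta)$-DP if its outputs on neighbors are $(\epsilon,\delta)$-close.

**Fact 2.1** ([KOV15, BS16]). *If $P,Q$ are $(\epsilon,\delta)$-close, then they are within total variation distance $\delta$ of distributions $P',Q'$, respectively, that are $(\epsilon,0)$-close. For $\lambda>0$, these satisfy $\mathbb E_{P'}[(dP'/dQ')^\lambda]\le e^{\lambda(\lambda+1)\epsilon^2/2}$.*

**Fact 2.2** (Subsampling; see [BBG18]). *Keeping each record independently with probability $p$ and then running a $(1,\delta)$-DP algorithm is $(\log(1+p(e-1)),p\delta)$-DP.*

**Theorem 2.3** ([KMM+25], Theorem A). *There is an efficient $(\epsilon,\delta)$-DP algorithm $\mathsf{PrivateSpan}$ that takes a sequence of vectors in $\mathbb R^r$. With probability at least $1-\delta$, it outputs a subspace of their span that contains all but $O(\frac{r^2}{\epsilon}\log\frac r\delta)$ of them.*

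## 3 A Private Cutting Plane Algorithm with Local Guarantees

### 3.1 Algorithm

Cuts are produced by the following subroutine, which we construct in Appendix A.

**Lemma 3.1.** *There is a constant $C$ such that the following holds for $\ell\ge C+\log(nr)$ and $\epsilon_0\le1$. There is an efficient $(\epsilon_0,e^{-\ell})$-DP algorithm $\mathsf{PrivateCone}$ that takes at most $n$ unit vectors $u_i$ in an $r$-dimensional Euclidean space and outputs a unit vector $h$. If there are at least $C\ell^4r/\epsilon_0$ inputs, then with probability at least $1-e^{-\ell}$,*
$$h=\sum_i\nu_iu_i+z,\qquad \nu_i\ge0,\qquad \sum_i\nu_i\le e^{4\ell},\qquad \|z\|\le e^{-\ell}.$$

**Parameters.** For large constants $C_0$ and $C_1$, let
$$\ell=C_0\log\frac{nd(|\mathcal L|+1)\log(1/\rho)}{\beta\delta},\qquad L=\log\frac1\rho+6\ell,\qquad J=\lceil\log_2d\rceil+1,$$
$$T=\lceil530LJd\rceil,\qquad M=\lceil\log_2(nT)\rceil+1,\qquad \epsilon'=\frac{\epsilon}{10\ell\sqrt{JM}}.$$
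The *scales* are $r\in\{1,2,4,\dots,2^{J-1}\}$. For each scale, let
$$\Lambda_r=\lceil4160\,rL\rceil,\qquad \epsilon_r=\frac{\epsilon'}{\sqrt{\Lambda_r}},\qquad k_r=\frac{C_1\ell^4}{\epsilon_r},\qquad k'_r=\frac{C_1\ell r}{\epsilon'}.$$
We take $C_0$ large enough that
$$100\,TJMn(n+|\mathcal L|)d^2e^{-\ell}\le\min(\beta,\delta).\tag{1}$$

Let $\mathcal W$ consist of the nonzero subspaces that belong to $\mathcal L$ or are spanned by at most $R$ rows of $A$. We order subspaces by dimension and break ties by a fixed rule that does not depend on the data.

**State of a constraint.** Constraint $i$ receives an independent uniform *tag* in $[n]$. It starts *unmarked*, and is marked once it is known to be tight. For each scale $r$, it has two counters $c_{i,r}$ and $c'_{i,r}$, initially zero. Its *level* at scale $r$ is $\lfloor c_{i,r}/\Lambda_r\rfloor$ while it is unmarked, and $c'_{i,r}$ afterwards.

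**Public state.** For each scale $r$ and level $m\in\{0,\dots,M-1\}$, we keep a subspace $Z_{r,m}$, initially $\{0\}$, and a set of cuts $\mathcal C_{r,m}$, initially empty. The pair $(r,m)$ is *active* if $Z_{r,m}\ne\{0\}$. The *centering program* has a variable $x\in K$ and a matrix variable $\Sigma_{r,m}\succ0$ for each active pair:
$$\begin{aligned}
\text{maximize}\quad&F=\sum_{(r,m)\text{ active}}2^m\log\det\Sigma_{r,m}\\
\text{subject to}\quad&\Sigma_{r,m}+\tfrac12xx^\top\preceq I,\\
&\|h\|_{\Sigma_{r,m}}\le\langle h,x\rangle-\alpha\quad\text{for all }(h,\alpha)\in\mathcal C_{r,m}.
\end{aligned}\tag{2}$$
This program is convex in $x$ and the matrices $\Sigma_{r,m}^{1/2}$, and its value is at most $0$. We call a feasible solution *near-optimal* if its value is within $1/65$ of the optimum.

**Tests.** A test is specified by a scale $r$, a level $m<M$, a type, a number $t\in[n]$, and a subspace $W\in\mathcal W$ with $\dim W\le r$. Its set $S$ consists of the constraints that are violated by the current $x$, have level $m$ at scale $r$, have tag at most $t$, satisfy $a_i\in W$, and meet the condition of the type.

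| Type | Condition | Parameters $(\hat\epsilon,\hat k)$ |
|---|---|---|
| Grow | unmarked and $a_i\notin Z_{r,m}$ | $(\epsilon_r,k_r)$ |
| Cut | unmarked and $a_i\in Z_{r,m}$ | $(\epsilon_r,k_r)$ |
| Tight | marked | $(\epsilon',k'_r)$ |

Using fresh randomness, the test *fires* with odds $\exp(\hat\epsilon(|S|-2\hat k\dim W))$. Every type has $\hat\epsilon\hat k\ge\ell$.

**Algorithm 1** (Private solver with local guarantees). Repeat the following for at most $T$ rounds, and then return $\bot$.

1. Compute a near-optimal solution $(x,\Sigma)$ of (2) from the public state. Return $\bot$ if this fails within the time bound of Section 3.4.
2. Mark each constraint that is violated by $x$ and has $\|a_i\|_{\Sigma_{r,m}}<\rho e^{-\ell}$ for some active pair.
3. Run the tests in lexicographic order of $(r,m,\text{type},t,W)$ until one fires. If none fires, return $x$.
4. Act according to the type of the test that fired.
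   - *Grow.* Set $Z_{r,m}\gets Z_{r,m}+W$.
   - *Cut.* If $W\cap Z_{r,m}=\{0\}$, return $\bot$. Otherwise equip this space with the norm $\|\cdot\|_{\Sigma_{r,m}}$. Run $\mathsf{PrivateCone}$ with parameter $\epsilon_r$ on the vectors $a_i/\|a_i\|_{\Sigma_{r,m}}$, $i\in S$, to obtain $h$. Add $(h,\langle h,x\rangle-\frac14)$ to $\mathcal C_{r,m}$, and increment $c_{i,r}$ for $i\in S$.
   - *Tight.* Run $\mathsf{PrivateSpan}$ with parameters $(\epsilon',e^{-\ell})$ on the vectors $(a_i,b_i)\in W\times\mathbb R$, $i\in S$. For each $(a,b)$ in a basis of its output, intersect $K$ with $\{y:\langle a,y\rangle=b\}$. Increment $c'_{i,r}$ for $i\in S$.

### 3.2 Privacy analysis

**Proposition 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

Let the input $D'$ be $D$ together with one more constraint, whose row is $a$. Fix all tags. The *transcript* records the tests that fired and the outputs of the subroutines. It determines the public state. Together with a constraint's own data and tag, it also determines the state of that constraint.

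The family $\mathcal W$ may be larger on $D'$ than on $D$. We call the additional subspaces *new*, and first show that they can be ignored.

**Lemma 3.2.** *On input $D'$, the probability that a test on a new subspace ever fires is at most $T(3JMn+1)e^{-\ell}$.*

*Proof.* Condition on the state at the start of Step 3. For a new $W$, let $W^-$ be the span of the rows of $D$ that lie in $W$. Then $W=W^-\oplus\mathrm{span}(a)$, so the map $W\mapsto W^-$ is injective.

Fix $(r,m,\text{type},t)$. The tested set for $W$ has at most one more element than the set for $W^-$. The odds for $W$ are therefore at most $e^{\hat\epsilon(1-2\hat k)}\le e^{-\ell}$ times the odds for $W^-$.

If $W^-\neq\{0\}$, it is tested before $W$. Let $p^-$ and $p$ be the firing probabilities of the two tests. Then
$$\Pr[\text{the scan stops at }W]\le\Pr[\text{it reaches }W^-]\,(1-p^-)p\le e^{-\ell}\Pr[\text{it stops at }W^-].$$
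By injectivity, these probabilities sum to at most $e^{-\ell}$ over the entire scan.

The only remaining case is $W=\mathrm{span}(a)$. It is tested at most $3JMn$ times, each time with odds at most $e^{-\ell}$. Summing over rounds completes the proof. ∎

The next lemma lets us charge only the tests that fire.

**Lemma 3.3.** *Let $P,Q$ be distributions of a bit $o$ whose odds differ by a factor of at most $e^{\hat\epsilon}$. If $\lambda\ge1$, $\lambda\hat\epsilon\le1/8$ and $c=4\lambda^2\hat\epsilon^2$, then*
$$\mathbb E_P\big[(P(o)/Q(o))^\lambda e^{-co}\big]\le1.$$

*Proof.* Let $e^s$ be the ratio of the odds of $P$ to those of $Q$, and let $p=P(1)$. Then $P(o)/Q(o)=e^{so}\,\mathbb E_P[e^{-so}]$. The expectation in the statement is therefore
$$\mathbb E_P[e^{(\lambda s-c)o}]\,\big(\mathbb E_P[e^{-so}]\big)^\lambda\le\exp\Big(p\big[e^{\lambda s-c}-1+\lambda(e^{-s}-1)\big]\Big).$$
We have $e^y\le1+y+y^2$ for $|y|\le1$, and $|\lambda s-c|\le\frac32\lambda\hat\epsilon$. So the bracket is at most $-c+\frac94\lambda^2\hat\epsilon^2+\lambda\hat\epsilon^2\le0$. ∎

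*Proof of Proposition 3.1.* Omit the new subspaces from the run on $D'$. Given the same history, the two runs now perform the same next step. Its distribution differs only if $S$ contains the extra constraint. For each subroutine call of this kind, replace its two output distributions by the pair from Fact 2.1. By Lemma 3.2, these modifications change each run by at most $T(3JMn+2)e^{-\ell}$ in total variation.

Let $\lambda=2\ell/\epsilon$, so that $\lambda\hat\epsilon\le1/(5\sqrt{JM})\le1/8$. Charge $4\lambda^2\hat\epsilon^2$ for each fired test, and for each subroutine call, whose set on $D'$ contains the extra constraint.

At scale $r$, that constraint belongs to at most $M$ fired Grow tests, because each one puts $a$ into the corresponding $Z_{r,m}$. Its counters limit it to $M\Lambda_r$ fired Cut tests and $M$ fired Tight tests. The total charge is therefore always at most
$$4\lambda^2\sum_r\big(3M\Lambda_r\epsilon_r^2+2M\epsilon'^2\big)=20JM\lambda^2\epsilon'^2<1.$$

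Let $Y$ be the log-likelihood ratio of the history between the two modified runs, in either order. By Lemma 3.3 and Fact 2.1, $\exp(\lambda Y-\text{charge so far})$ is a supermartingale under the first run. At termination, Markov's inequality gives
$$\Pr[Y>\epsilon]\le e^{1-\lambda\epsilon}\le e^{-\ell}.$$
The modified runs are thus $(\epsilon,e^{-\ell})$-close. By (1), the original runs are $(\epsilon,\delta)$-close. Averaging over the tags finishes the proof. ∎

### 3.3 Utility analysis

Fix a point $x^*$ that witnesses the gap, or the margin in the case of positive margin.

**Proposition 3.2.** *With probability at least $1-\beta$, Algorithm 1 returns a point $x$ such that, for every $W\in\mathcal W$ and every scale $r\ge\dim W$,*
$$\mathrm{viol}(x,W)\le3M(2k_r+k'_r)\dim W.$$
*If the LP has margin $\rho$, the term $k'_r$ can be omitted.*

We begin with three properties of the centering program. The first gives two ways to combine solutions.

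**Lemma 3.4.** *Let $(x,\Sigma)$ and $(x+v,\Sigma')$ be feasible for (2). For each active pair, write $\Sigma_{r,m}=BB^\top$ and $\Sigma'_{r,m}=BE^2B^\top$, with $E$ positive and diagonal. Then the following are feasible:*

*(a) for any $\theta\in[0,1]$, the point $x+\theta v$ with matrices $B((1-\theta)I+\theta E)^2B^\top$;*

*(b) the point $x+v/2$ with matrices $BEB^\top+\frac18vv^\top$.*

*Proof.* In terms of a factor $B$, the constraints say that the matrix $[B\mid x/\sqrt2]$ has operator norm at most $1$, and that $\|B^\top h\|\le\langle h,x\rangle-\alpha$ for each cut. Both conditions are convex in $(B,x)$. This proves (a).

For (b), drop the subscripts, and let $G=BEB^\top$, $x'=x+v$ and $y=x+v/2$. Since $G\preceq(\Sigma+\Sigma')/2$,
$$G+\tfrac18vv^\top+\tfrac12yy^\top\preceq\tfrac12\big(\Sigma+\tfrac12xx^\top\big)+\tfrac12\big(\Sigma'+\tfrac12x'x'^\top\big)\preceq I.$$
Consider a cut $(h,\alpha)$ with slacks $s$ at $x$ and $s'$ at $x'$. By Cauchy–Schwarz,
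$$h^\top Gh\le\|h\|_\Sigma\|h\|_{\Sigma'}\le ss'.$$
Hence $h^\top(G+\frac18vv^\top)h\le ss'+\frac18(s'-s)^2\le(\frac{s+s'}2)^2$, which is the squared slack at $y$. ∎

**Lemma 3.5.** *A cut added at level $m$ decreases the optimum of (2) by at least $2^m/65$.*

*Proof.* Let $(x,\Sigma)$ be the solution from Step 1, with value $F$. Let $(x+v,\Sigma')$ be feasible after the cut, with value $F'$. Both are feasible before the cut. The new cut has $\|h\|_{\Sigma_{r,m}}=1$, and $\kappa:=\|h\|_{\Sigma'_{r,m}}$ satisfies $\kappa\le\langle h,v\rangle+1/4$.

Suppose $\kappa\le1/2$. Then some diagonal entry of the matrix $E$ for the pair $(r,m)$ is at most $1/2$. Apply Lemma 3.4(a) with $\theta=1/2$. For each pair, the resulting log-determinant exceeds the average of the two original ones by $\sum_j\log\frac{(1+E_{jj})^2}{4E_{jj}}$. This excess is always nonnegative, and it is at least $\log(9/8)$ for $(r,m)$.

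Suppose $\kappa>1/2$. Then $\langle h,v\rangle\ge\kappa/2$. Apply Lemma 3.4(b). The excess is now $\log(1+\frac18v^\top G^{-1}v)\ge0$, where $G=BEB^\top$. For the pair $(r,m)$ we have $h^\top Gh\le\kappa$, and so
$$v^\top G^{-1}v\ge\frac{\langle h,v\rangle^2}{h^\top Gh}\ge\frac\kappa4\ge\frac18.$$
Its excess is therefore at least $\log(65/64)\ge1/65$.

In both cases, the old optimum satisfies $\mathrm{OPT}\ge(F+F')/2+2^m/65$. Since $F\ge\mathrm{OPT}-1/65$, we get $F'\le\mathrm{OPT}-2^m/65$. ∎

**Lemma 3.6.** *Let $(x,\Sigma)$ be near-optimal, let $(x+v,\Sigma')$ be feasible, and let $\Gamma=d\sum_{(r,m)\text{ active}}2^m$. For every active pair and every vector $z$,*
$$\|z\|_{\Sigma'_{r,m}}\le4\Gamma\|z\|_{\Sigma_{r,m}}\qquad\text{and}\qquad|\langle z,v\rangle|\le8\Gamma\|z\|_{\Sigma_{r,m}}.$$

*Proof.* Let $F$ be the value of $(x,\Sigma)$, and let $\theta=1/(2\Gamma)$, so that $2\Gamma\log(1-\theta)\ge-2$. We have $1-\theta+\theta t\ge(1-\theta)(1+\theta t)$ for $t\ge0$. Hence the solution in Lemma 3.4(a) has value at least $F-2+2\log(1+\theta\|E\|)$, where $E$ belongs to the given pair. Near-optimality gives $\theta\|E\|\le2$, which proves the first inequality.

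Shrinking the matrices preserves feasibility. So $(x+\theta v,(1-\theta)^2\Sigma)$ is feasible, with value at least $F-2$. Combining it with $(x,\Sigma)$ by Lemma 3.4(b) gives a solution of value at least
$$F-1+\log\big(1+\tfrac18\theta^2v^\top\Sigma_{r,m}^{-1}v\big).$$
Near-optimality gives $v^\top\Sigma_{r,m}^{-1}v\le16/\theta^2$. The second inequality follows by Cauchy–Schwarz. ∎

We now turn to the execution of the algorithm. Call a run *good* if all of the following hold.

- Each tag is used at most $\ell$ times.
- Each test that fires has $|S|\ge\hat k\dim W$. Each test that is run and does not fire has $|S|\le3\hat k\dim W$.
- Each subroutine call meets the guarantee of Lemma 3.1 or Theorem 2.3.

A test breaks the second condition with probability at most $e^{-\ell\dim W}$. At most $n^j$ subspaces of dimension $j$ are spanned by rows. Hence, for fixed $(r,m,\text{type},t)$, these probabilities sum to at most $(2n+|\mathcal L|)e^{-\ell}$. The first condition fails with probability at most $ne^{-\ell}$. While the second holds, each call has enough inputs and fails with probability at most $e^{-\ell}$. By (1), a run is good with probability at least $1-\beta$.

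We show that a good run maintains the following *invariant* between rounds.

1. The point $x^*$ lies in $K$.
2. Every marked constraint is tight at $x^*$.
3. Every $(h,\alpha)\in\mathcal C_{r,m}$ satisfies $h\in Z_{r,m}$ and $\langle h,x^*\rangle-\alpha\ge e^{-L}\|h\|$.

Let $\Sigma^*_{r,m}$ act as $e^{-2L}I$ on $Z_{r,m}+\mathrm{span}(x^*)$ and as $I$ on its orthogonal complement. Under the invariant, $(x^*,\Sigma^*)$ is feasible for (2). The next lemma is the core of the analysis.

**Lemma 3.7.** *Whenever the invariant holds in a good run,*
$$\Phi:=\sum_{r,m}2^m\dim Z_{r,m}\le2Jd\qquad\text{and}\qquad N:=\sum_{r,m}2^m|\mathcal C_{r,m}|\le520LJd.$$

*Proof.* The optimum of (2) starts at $0$. It does not increase when a pair becomes active or $K$ shrinks. By Lemma 3.5, it is now at most $-N/65$. On the other hand, each active pair has
$$\log\det\Sigma^*_{r,m}\ge-2L(\dim Z_{r,m}+1)\ge-4L\dim Z_{r,m}.$$
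So the optimum is at least $-4L\Phi$, and
$$N\le260L\Phi.\tag{3}$$

Let $U_{r,m}$ be the set of constraints that have reached level $m$ at scale $r$ while unmarked. A Grow step adds at most $\dim W$ dimensions to $Z_{r,m}$. It also brings at least $k_r\dim W$ members of $U_{r,m}$ into $Z_{r,m}$ for the first time. Thus $\dim Z_{r,m}\le|U_{r,m}|/k_r$.

When a Cut test fires, either $t=1$, or the same test with $t-1$ did not fire earlier in the scan. Its set therefore has size at most $3k_r\dim W+\ell\le4k_rr$. Each member of $U_{r,m+1}$ took part in $\Lambda_r$ cuts at level $m$. Hence $\Lambda_r|U_{r,m+1}|\le4k_rr|\mathcal C_{r,m}|$, and
$$\dim Z_{r,m+1}\le\frac{4r|\mathcal C_{r,m}|}{\Lambda_r}\le\frac{|\mathcal C_{r,m}|}{1040L}.$$

The pairs at level $0$ contribute at most $Jd$ to $\Phi$. Summing over the other pairs and using (3),
$$\Phi\le Jd+\frac{N}{520L}\le Jd+\frac\Phi2.$$
Both claims follow. ∎

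**Lemma 3.8.** *In a good run, every round preserves the invariant.*

*Proof.* Let $v=x^*-x$. By Lemma 3.7, $\Gamma\le d\Phi\le2Jd^2$. So (1) gives $12\Gamma e^{-\ell}\le1/8$. We apply Lemma 3.6 with the feasible solution $(x^*,\Sigma^*)$.

A constraint marked in Step 2 is violated by $x$, and so
$$\langle a_i,x^*\rangle-b_i\le\langle a_i,v\rangle\le8\Gamma\rho e^{-\ell}<\rho.$$
By the gap assumption, it is tight at $x^*$. A Tight step adds only linear combinations of the equations of marked constraints, so it keeps $x^*$ in $K$. A Grow step cannot break the invariant.

Consider a Cut step, and write $h=\sum_i\nu_iu_i+z$ as in Lemma 3.1. Each $u_i$ is a positive multiple of a violated row, so $\langle u_i,v\rangle\ge0$. That row is unmarked, so $u_i$ has Euclidean norm at most $e^\ell/\rho$. Consequently
$$e^{-L}\Big\|\sum_i\nu_iu_i\Big\|\le\rho e^{-6\ell}\cdot e^{4\ell}\cdot\frac{e^\ell}{\rho}=e^{-\ell}\le\frac18.$$
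The error $z$ lies in $Z_{r,m}$, so $e^{-L}\|z\|=\|z\|_{\Sigma^*_{r,m}}$. Since $\|z\|_{\Sigma_{r,m}}\le e^{-\ell}$, Lemma 3.6 gives
$$e^{-L}\|z\|+|\langle z,v\rangle|\le12\Gamma e^{-\ell}\le\frac18.$$
Combining these bounds, $\langle h,x^*\rangle-\alpha=\langle h,v\rangle+\frac14\ge e^{-L}\|h\|$. ∎

*Proof of Proposition 3.2.* Consider a good run. The invariant holds initially, and by Lemma 3.8 it holds throughout. In particular, Step 1 never fails (see Section 3.4). A fired Cut test has $S\ne\emptyset$, so Step 4 never returns $\bot$.

By Lemma 3.7, there are at most $520LJd$ Cut steps and $2Jd$ Grow steps. In a Tight step, $|S|\ge k'_r\dim W$. By Theorem 2.3 and the choice of $C_1$, at least half of the constraints in $S$ then hold with equality on all of the new $K$, and they are never violated again. The current $x$ violated them, so the dimension of $K$ drops. There are thus at most $d$ Tight steps. The total number of steps is less than $T$, so the algorithm returns a point $x$.

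Next we check that every constraint violated by $x$ has level less than $M$ at every scale. Since $2^{M-1}>520LJd$, no cut is made at level $M-1$, so no unmarked constraint reaches level $M$. By the halving just described, at most $n2^{-m}$ marked constraints are ever violated while at level $m$ of a given scale. For $m=M$, this is less than $1$.

In the last round no test fires. Fix $W$ and a scale $r\ge\dim W$. Each violated constraint in $W$ belongs to one of the $3M$ tests with this $r$, this $W$, and $t=n$. Summing the bounds $|S|\le3\hat k\dim W$ proves the claim. If the margin is positive, the invariant shows that no constraint is ever marked, so the Tight tests contribute nothing. ∎

### 3.4 Putting it all together

*Proof of Theorem 1.1.* Privacy is Proposition 3.1. For utility, apply Proposition 3.2 with the scale $r$ satisfying $\dim W\le r<2\dim W$. Since $J,M=O(\ell)$, the bound is
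$$O\left(\frac{\ell^7r^{3/2}\sqrt L+\ell^4r^2}{\epsilon}\right).$$
For an arbitrary subspace of dimension at most $R$, apply this bound to the span of the rows it contains.

Each round runs $O(JMn|\mathcal W|)$ tests, at most one subroutine, and one solve of (2). Under the invariant, the point $x^*$ with factors $\frac12(\Sigma^*_{r,m})^{1/2}$ remains feasible under perturbations of size $e^{-L}/4$, as long as the point stays in $K$. The ellipsoid method [GLS88], run in the affine hull of $K$, therefore finds a near-optimal solution in time polynomial in the input size and $L$. We use this public bound as the time limit in Step 1. ∎

*Proof of Corollary 1.2.* Discard zero rows, and let $x^*$ be a vertex of the feasible region. By Cramer's rule, its coordinates are at most $d\Delta U$ and have a common denominator of at most $\Delta$. Every nonzero slack is therefore at least $1/\Delta$. Divide the variables by $d^2\Delta U$, take $K=[0,1/d]^d$, and normalize the rows. The resulting LP has gap $1/(3d^3\Delta^2U^2)$. ∎

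## 4 When the Groups Are Disjoint

The argument of this section does not use convexity. Let $X$ be a finite ordered set of candidate solutions. For $j\in[g]$, let $\pi_j:X\to Y_j$ be a public map to a finite set. Each individual holds a label $j$ and a constraint on $\pi_j(x)$. Let $q_j(y)$ be the number of constraints with label $j$ that $y\in Y_j$ violates.

### 4.1 Algorithm

**Algorithm 2** (Private solver for disjoint groups).

1. For each $j$, let $B_j=\frac3\epsilon\log\frac{2g|Y_j|}{\beta}$. Draw $\theta_j$, and $\xi_{j,y}$ for each $y\in Y_j$, independently from the Laplace distribution with scale $3/\epsilon$.
2. Call $y\in Y_j$ *allowed* if $q_j(y)+\xi_{j,y}\le2B_j+\theta_j$.
3. Return the first $x\in X$ for which every $\pi_j(x)$ is allowed, or $\bot$ if there is none.

### 4.2 Analysis

**Proposition 4.1.** *Algorithm 2 is $\epsilon$-DP. If some point of $X$ satisfies all constraints, then with probability at least $1-\beta$ it returns $x$ with $q_j(\pi_j(x))\le4B_j$ for all $j$.*

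*Proof.* Consider two neighbors, in either order, that differ in group $j$. Fix an output $x$ and let $y=\pi_j(x)$. Take any noise values that produce $x$ on the first input. Decrease $\theta_j$ by $1$ and $\xi_{j,y}$ by $2$.

With the shifted noise on the second input, $y$ is still allowed, and no previously disallowed value becomes allowed. So the output is again $x$. The shift depends only on $x$, and it changes the density of the noise by a factor of at most $e^\epsilon$. For the output $\bot$, it suffices to decrease $\theta_j$. This proves privacy.

With probability at least $1-\beta$, every noise variable of every group $j$ has absolute value at most $B_j$. In that case, all values with $q_j(y)=0$ are allowed, and all allowed values have $q_j(y)\le4B_j$. ∎

### 4.3 Proof of Theorem 1.3

Let $Y_j$ be a $(\rho/2)$-net of the unit ball of $W_j$, of size at most $(5/\rho)^{r_j}$. Let $\pi_j(x)$ be the net point nearest to the projection of $x$ onto $W_j$, with ties broken by a fixed rule. Let $X$ contain one point of $K$ for each attainable tuple $(\pi_j(x))_{j\in[g]}$.

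Replace each constraint with label $j$ by $\langle a_i,\pi_j(x)\rangle\ge b_i+\rho/2$. Each new constraint implies the original one, and the representative of $x^*$ in $X$ satisfies all of them. Proposition 4.1 gives the stated bound. ∎

## Appendix A. Missing Proof from Section 3

*Proof of Lemma 3.1.* For a small constant $c>0$, set
$$q_0=e^{-10\ell},\qquad\gamma=\frac1{10\ell},\qquad s=\frac1{3\sqrt\ell},\qquad\tau=\frac c{\ell^4}.$$

**The algorithm.** Keep each input independently with probability $\epsilon_0/2$. Sums below range over the kept vectors. For $H\succ0$, define
$$q_i=u_i^\top H^{-1}u_i,\qquad\omega_i=\tau\max(q_i,q_0)^{\gamma-1},\qquad\Psi(H)=I+\sum_i\omega_iu_iu_i^\top.$$
The map $\Psi$ is monotone in the positive semidefinite order, and $\Psi(tH)\preceq t^{1-\gamma}\Psi(H)$ for $t\ge1$. It is therefore a $(1-\gamma)$-contraction in the complete metric
$$\mathrm{dist}(H,H')=\min\{t\ge0:e^{-t}H\preceq H'\preceq e^tH\}.$$
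Let $H\succeq I$ be its unique fixed point, and let $\mu=\sum_i\sqrt{\omega_i}\,u_i$. Draw $y\sim N(\mu,s^2H)$ and output $h=y/\|y\|$.

Iterating $\Psi$ from $I$ for $O(\ell^2)$ steps approximates $H$ and the weights to relative error $e^{-10\ell}$. This changes the law of $y$ by at most $e^{-3\ell}$ in total variation. The bounds below leave room for this error, so we analyze the exact fixed point.

Let $\sigma_i=\omega_iq_i$ and $v_i=H^{-1/2}u_i/\sqrt{q_i}$. The $v_i$ are unit vectors. Since $q_i\le1$ and $q_0^\gamma=1/e$,
$$\sum_i\sigma_iv_iv_i^\top\preceq I,\qquad\sigma_i\le\tau,\qquad\sigma_i\ge\tau/e\ \text{ whenever }q_i>q_0.\tag{4}$$

**Stability.** Add one kept vector $u_*$, and use primes for the new quantities. Comparing the two iterations from $I$ shows that $H'\succeq H$. Let
$$E=H^{-1/2}(H'-H)H^{-1/2}\succeq0,\qquad t_i=v_i^\top Ev_i.$$
Jensen's inequality gives $q_i'/q_i=v_i^\top(I+E)^{-1}v_i\ge1/(1+t_i)$. Hence
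$$1\le\omega_i'/\omega_i\le(1+t_i)^{1-\gamma}\le1+(1-\gamma)t_i.$$
By (4), $\sum_i\sigma_it_i\le\operatorname{tr}E$. Applying (4) to the new input gives $\omega'_*u_*^\top H^{-1}u_*\le\tau(1+\operatorname{tr}E)$. Therefore
$$\operatorname{tr}E=\sum_i\sigma_i\Big(\frac{\omega_i'}{\omega_i}-1\Big)+\omega'_*u_*^\top H^{-1}u_*\le(1-\gamma)\operatorname{tr}E+\tau(1+\operatorname{tr}E).$$
Since $\tau\le\gamma/2$, we obtain $\operatorname{tr}E\le2\tau/\gamma\le1$.

A weight changes only if $q_i>q_0$, and in that case $\sqrt{\sigma_i}\le\sigma_i\sqrt{e/\tau}$ by (4). Thus
$$\|\mu'-\mu\|_{H^{-1}}\le\sum_{i:\,q_i>q_0}\frac{t_i}2\sqrt{\sigma_i}+\sqrt{2\tau}\le\frac12\sqrt{\frac e\tau}\operatorname{tr}E+\sqrt{2\tau}\le\frac{4\sqrt\tau}{\gamma}.$$

**Privacy.** After an affine change of variables, the two laws of $y$ are $N(0,I)$ and $N(w,I+E)$. The bounds above give $\operatorname{tr}E=O(c/\ell^3)$ and $\|w\|\le4\sqrt\tau/(\gamma s)=O(\sqrt{c/\ell})$. At a point $p$, the logarithm of the ratio of their densities has absolute value at most
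$$\tfrac12\operatorname{tr}E+\tfrac12p^\top Ep+|w^\top(I+E)^{-1}p|+\tfrac12\|w\|^2.$$
Under either law, Gaussian concentration shows that, except with probability $e^{-2\ell}$, the second term is $O(\ell\operatorname{tr}E)$ and the third is $O(\sqrt\ell\|w\|)$. For small $c$, the sum is then at most $1$. So the two laws are $(1,e^{-2\ell})$-close, and Fact 2.2 gives $(\epsilon_0,e^{-\ell})$-DP.

**Utility.** For large $C$, a Chernoff bound shows that more than $er/\tau$ vectors are kept, except with probability $e^{-2\ell}$. Taking traces in (4) gives $\sum_i\sigma_i\le r$, so some $q_i$ is at most $q_0$. Hence $H$ has an eigenvalue of at least $e^{10\ell}$. Along the corresponding eigenvector, $y$ has standard deviation at least $se^{5\ell}$. Except with probability $e^{-2\ell}$, we therefore have $\|y\|\ge se^{3\ell}\ge e^{2\ell}$.

We can write
$$y=\sum_i\sqrt{\omega_i}\,(1+sg_i)u_i+sg,$$
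where the $g_i$ and the coordinates of $g$ are independent standard Gaussians. Except with probability $e^{-2\ell}$, all of them have absolute value at most $1/s$. Then each coefficient of $u_i$ lies in $[0,e^{5\ell}]$, and $\|sg\|\le\sqrt r\le e^\ell$. Dividing by $\|y\|$ and using $n\le e^\ell$ gives the required form of $h$. ∎
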